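# The Optimal Privacy-Utility Trade-off of Decentralized Learning with Shared Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who learn over a network can share random secrets with their neighbors and use them to hide their messages. In this model, known as SecLDP, Allouah et al. (2024) matched the error of central differential privacy when a limited number of users collude and cannot disconnect the graph. We determine the optimal error for every connected graph and every collusion pattern. It is governed by the Lovász number of the intersection graph of the sets that coalitions can cut off. For smooth strongly convex losses under concentrated privacy, our upper and lower bounds match up to an absolute constant, and the lower bound covers all interactive algorithms. In particular, 2-connectivity is not needed for the central rate against one curious user. The optimal noise comes from a Markov random field that the users sample jointly. On some graphs with $n$ users, its variance is smaller by a factor $\Omega(n^{1/3})$ than that of any private scheme that sums independent local and pairwise noises.

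## 1 Introduction

In decentralized learning, users train a common model by exchanging messages along the edges of a graph. The data stay with their owners, but the messages depend on them and must be protected. Differential privacy (DP) offers two classical options. Central DP relies on a trusted curator. Local DP trusts nobody, and its squared error can be $n$ times larger with $n$ users (Duchi et al., 2018).

Secret-based local DP (SecLDP), due to Allouah et al. (2024), lies between the two. Each pair of neighbors shares a secret. The adversary reads all messages and knows the secrets of up to $q$ colluding users. Consider an $L$-smooth, $\mu$-Polyak-Łojasiewicz (PL) loss in dimension $d$, with gradients bounded by $C$. Their main result, in its general form, states that on a $(q+1)$-connected graph the algorithm DECOR satisfies $(\varepsilon,\delta)$-SecLDP with error

$$
O\left(\frac{L}{\mu}\cdot\frac{C^2d\log(1/\delta)}{\mu n^2\varepsilon^2}\cdot\frac{n}{n-q}\right) \tag{1}
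$$

as the number of iterations grows. They also suggest that 2-connectivity is necessary for the central rate when $q=1$. The bound does not apply to graphs that a coalition can disconnect, such as trees with one curious user or grids with three.

**Contributions.** We characterize the optimal trade-off on all connected graphs. Call *cell* of a user the component that contains this user once a coalition is deleted. For a set $U$ of users, let $\vartheta(U)$ be the Lovász number of the intersection graph of all their cells. Under the concentrated form of SecLDP with budget $\rho\le d/12$, the minimax error for smooth, $\mu$-strongly convex losses is

$$
\Theta\left(\frac{C^2}{\mu n^2}\,\min_{U\subseteq[n]}\Big\{(n-|U|)^2+\frac d\rho\,\vartheta(U)\Big\}\right), \tag{2}
$$

with absolute constants (Corollary 4 and Theorem 5). The first term is the cost of ignoring some users, and the second is the cost of protecting the others.

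For PL losses, our algorithm LOCOR achieves (1) with $\vartheta([n])$ in place of $n/(n-q)$, without assuming $(q+1)$-connectivity. When that assumption holds, $\vartheta([n])\le n/(n-q)$. For strongly convex losses the factor $L/\mu$ also disappears. We further show that the two natural combinatorial candidates for $\vartheta$, a covering number and a packing number, can each be wrong by a polynomial factor.

The general upper bound is information-theoretic: it uses a data-independent sampling phase that we do not know how to run in polynomial time. A simple variant has no such phase and loses a factor of at most $q+1$.

### 1.1 Related Work

**Correlated noise.** Pairwise-canceling masks are used in secure aggregation (Bonawitz et al., 2017). Sabater et al. (2022) studied Gaussian masks for averaging on graphs, and Allouah et al. (2024) for learning. We use the same masks. Later work optimizes Gaussian covariances across users (Vithana et al., 2025; Rodio et al., 2025), correlates noise over time (Bellet et al., 2025), or handles dropouts (Sabater et al., 2026). Vithana et al. also give a Hilbert-space view of privacy and a converse for single-round additive mechanisms. Pathegama et al. (2026) reach the central cost under pure DP with correlated noise, and leave its secure generation open. To our knowledge, the minimax error on a general graph with collusion has not been determined before.

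**Partial trust.** Closest to our question is the work of Ghazi et al. (2025) on private summation over trust graphs. They bound the error from above by a fractional covering program and from below by a packing number. The two can differ by a factor of order $\sqrt n$, and they leave this gap open. Our simple variant adapts their covering idea. Our framework includes the concentrated-DP analogue of their model, for which (2) gives the optimal rate; we do not treat pure DP. When any two honest sets intersect, secure computation can emulate a curator (Hirt and Maurer, 2000). This corresponds to the case $\vartheta=1$.

**Lower bounds.** We build on two known tools. The first is that a transcript preserves conditional independence between parties, as used by Beimel et al. (2008) and McGregor et al. (2010). The second is fingerprinting (Bun et al., 2014), in the score form of Cai et al. (2023). Our new steps are to extract an orthogonal representation in the sense of Lovász (1979) from any private algorithm, and to turn any such representation into a private algorithm.

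## 2 Problem Statement

The users $[n]$ are the vertices of a connected graph $\mathcal G$. User $i$ holds a dataset $\mathcal D_i$ of $m$ points. The users minimize

$$
\mathcal L(x)=r(x)+\frac1n\sum_{i=1}^n\mathcal L_i(x),\qquad \mathcal L_i(x)=\frac1m\sum_{\xi\in\mathcal D_i}\ell(x,\xi),\qquad x\in\mathbb R^d,
$$

where $r$ is a public regularizer. Allouah et al. (2024) take $r=0$. We allow $r\neq0$ because a function with bounded gradients on $\mathbb R^d$ cannot be strongly convex.

**Secret-based local DP.** Each user $i$ has a private coin $R_i$. Each edge $e$ carries a secret $K_e$, known to its endpoints. Coins and secrets are mutually independent, do not depend on the data, and may contain unlimited randomness.

An algorithm is a finite or countable sequence of possibly empty messages, whose senders are fixed in advance. Each message is a measurable function of the earlier messages and of the sender's dataset, coin and incident secrets. The output is a function of the transcript $\Pi$. All variables take values in standard Borel spaces.

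The *view* of a coalition $I\subseteq[n]$ consists of $\Pi$, the coins of its members, and the secrets of all edges touching $I$. A *threat model* is a nonempty set $\mathcal T$ of pairs $(i,I)$ with $i\notin I$.

**Definition 1 (SecLDP and SecRDP).** An algorithm satisfies $(\varepsilon,\delta)$-SecLDP if, for all $(i,I)\in\mathcal T$ and all pairs of inputs that differ only in $\mathcal D_i$, the two laws $P,P'$ of the view of $I$ satisfy $P(\cdot)\le e^\varepsilon P'(\cdot)+\delta$. It satisfies $\rho$-SecRDP if their Rényi divergences satisfy $\mathrm D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.

The second notion is concentrated DP (Bun and Steinke, 2016) of the view. It is the guarantee that Allouah et al. prove for DECOR. Their definitions condition on the coalition's secrets instead of including them in the view, and our proofs apply to both conventions.

*Collusion at level $q<n$* is the threat model consisting of all pairs with $|I|\le q$. Level $0$ is an external eavesdropper, and level $1$ is a single curious user.

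**Cells and their Lovász number.** For $(i,I)\in\mathcal T$, the *cell* $S(i,I)$ is the vertex set of the component of $i$ in $\mathcal G-I$. For $U\subseteq[n]$, let

$$
\mathcal F(U)=\{S(i,I):(i,I)\in\mathcal T,\ i\in U\}.
$$

A coin is *internal* to a set $S$ if its owner is in $S$. A secret is internal to $S$ if both endpoints of its edge are in $S$.

**Definition 2.** For a family $\mathcal F$ of nonempty subsets of $[n]$, let $\vartheta(\mathcal F)$ be the minimum of $\|c\|^2$ over vectors $c$ and $(u_S)_{S\in\mathcal F}$ in a real Hilbert space such that

$$
\|u_S\|\le1,\qquad\langle c,u_S\rangle\ge1,\qquad\langle u_S,u_{S'}\rangle=0\ \text{ whenever }S\cap S'=\emptyset. \tag{3}
$$

We write $\vartheta(U)=\vartheta(\mathcal F(U))$ and

$$
\Psi(\lambda)=\min_{U\subseteq[n]}\big\{(n-|U|)^2+\lambda\,\vartheta(U)\big\}.
$$

The minimum defining $\vartheta$ is attained, since dimension $|\mathcal F|+1$ suffices. The empty family has value $0$. Normalizing the vectors gives Lovász's (1979) definition of $\vartheta$ for the graph on $\mathcal F$ in which intersecting sets are adjacent.

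**Comparison with trust graphs.** Let $\mathcal G$ be complete, so that the secrets provide private channels. Protect each user against everyone outside its closed neighborhood in a given trust graph. The cells are then these closed neighborhoods, and $\vartheta([n])$ is the Lovász number of the square of the trust graph.

## 3 LOCOR: Gradient Descent with Lovász-Correlated Noise

Pairwise masks hide how a sum is split among the users of a cell. The sum itself must be hidden by noise that does not cancel. Each cell therefore needs one unit of noise that is unknown outside it, while the total noise should be small. The next definition states this requirement.

**Definition 3 (Noise generator).** Let $\mathcal F$ be a family of cells. A *generator* for $\mathcal F$ is a data-independent protocol that leaves each user $j$ with a real number $\zeta_j$, where $\mathbb E\sum_j\zeta_j=0$. For every $S\in\mathcal F$, there must exist a random element $W$, a real random variable $Z$ and a fixed probability vector $p\in\mathbb R^n$ supported on $S$ such that:

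1. the transcript, the vector $\zeta-Zp$, and all coins and secrets not internal to $S$ are functions of $W$;
2. given $W$, the variable $Z$ has a density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''\le1$.

The *cost* of the generator is $v=\mathbb E(\sum_j\zeta_j)^2$.

Below, $\mathrm{Clip}(g;C)$ is the projection of $g$ on the ball of radius $C$, and $\mathcal N_j$ is the set of neighbors of $j$.

> **Algorithm 1: LOCOR**
>
> **Input:** a set $U\subseteq[n]$, a generator for $\mathcal F(U)$, a starting point $x^{(0)}$, a stepsize $\eta$, a threshold $C$, and budgets $\rho_0,\dots,\rho_{T-1}$.
>
> Run the generator $dT$ times independently. User $j$ obtains $\zeta_j^{(0)},\dots,\zeta_j^{(T-1)}\in\mathbb R^d$.
>
> For $t=0,\dots,T-1$, with $\sigma_t=2C/\sqrt{\rho_t}$:
>
> 1. User $j$ sets $g_j^{(t)}=\mathrm{Clip}(\nabla\mathcal L_j(x^{(t)});C)$ if $j\in U$, and $g_j^{(t)}=0$ otherwise.
> 2. Each edge $\{j,k\}$ reads a fresh mask $\mathbf v_{jk}^{(t)}=-\mathbf v_{kj}^{(t)}\sim\mathcal N(0,I_d)$ from its secret.
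> 3. User $j$ forms $y_j^{(t)}=g_j^{(t)}+\sigma_t\big(\zeta_j^{(t)}+\sqrt n\sum_{k\in\mathcal N_j}\mathbf v_{jk}^{(t)}\big)$.
> 4. The $y_j^{(t)}$ are summed up a breadth-first spanning tree, and the sum is sent back down.
> 5. Every user sets $x^{(t+1)}=x^{(t)}-\eta\big(\nabla r(x^{(t)})+\frac1n\sum_jy_j^{(t)}\big)$.

An iteration takes at most $2\,\mathrm{diam}(\mathcal G)$ communication rounds. The masks cancel exactly, so their variance does not affect the iterates.

## 4 Privacy Analysis

We first state that any generator yields a private algorithm.

**Theorem 1.** *For every connected graph and every threat model, Algorithm 1 satisfies $\rho$-SecRDP with $\rho=\sum_t\rho_t$.*

It remains to build generators of low cost. A *fractional cover* of $\mathcal F$ is a vector $s\in\mathbb R_+^n$ with $\sum_{j\in S}s_j\ge1$ for all $S\in\mathcal F$. Let $\tau^*(\mathcal F)$ be the least total weight of a fractional cover.

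**Theorem 2.** *Let $\mathcal F$ be a family of cells.*

1. *For any fractional cover $s$, independent draws $\zeta_j\sim\mathcal N(0,s_j)$ form a generator of cost $\sum_js_j$. It uses no communication.*
2. *For every $v>\vartheta(\mathcal F)$, there is a generator of cost at most $v$. It communicates along the edges of $\mathcal G$ for a finite expected number of rounds.*

The second construction is the main step of the upper bound. Regard the Gram matrix of the vectors in (3), slightly regularized, as the *inverse* covariance of a Gaussian vector $(z_S)_{S\in\mathcal F}$. Each coordinate then has unit variance given all the others, yet their sum has variance only about $\vartheta(\mathcal F)$.

In this law, only intersecting cells interact. A user in the intersection may know both values and can evaluate their interaction, so the users can attempt rejection sampling. Failed attempts leak nothing, because no data are involved. The Gaussian interactions are unbounded, however, and Appendix A tempers them in a way that preserves the guarantee at all Rényi orders.

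## 5 Utility Analysis

### 5.1 Assumptions

**Assumption 1 (Smoothness).** The functions $r$ and $\ell(\cdot,\xi)$ are differentiable, $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L_\star=\inf\mathcal L$ is finite.

**Assumption 2 (Bounded gradients).** $\|\nabla\ell(x,\xi)\|\le C$ for all $x$ and $\xi$.

We say that $\mathcal L$ is $\mu$-PL if $\|\nabla\mathcal L(x)\|^2\ge2\mu(\mathcal L(x)-\mathcal L_\star)$ for all $x$. Every $\mu$-strongly convex function has this property. We take $0<\mu\le L$, and write $\kappa=L/\mu$ and $\mathcal L_0=\mathcal L(x^{(0)})-\mathcal L_\star$.

### 5.2 Convergence Analysis

The optimization analysis is standard. As in Hong et al. (2022), we let the budgets grow geometrically, which avoids a logarithmic loss.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with a generator of cost $v$, total budget $\rho$ and $\eta=1/(4L)$. Set*

$$
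A=\frac{C^2dv}{\rho n^2},\qquad B=\frac{C(n-|U|)}n.
$$

*In the first two cases, let $\omega=1-1/(8\kappa)$ and $\rho_t\propto\omega^{(T-1-t)/2}$.*

1. *If $\mathcal L$ is $\mu$-PL, then*
$$\mathbb E\mathcal L(x^{(T)})-\mathcal L_\star\le\omega^T\mathcal L_0+\frac{B^2}{2\mu}+\frac{128\kappa A}\mu.$$
2. *If $\mathcal L$ is $\mu$-strongly convex and $T\ge8\kappa$, the average $\hat x$ of $x^{(0)},\dots,x^{(T-1)}$ with weights proportional to $\omega^{T-1-t}$ satisfies*
$$\mathbb E\mathcal L(\hat x)-\mathcal L_\star\le2\omega^T\mathcal L_0+\frac{3B^2}\mu+\frac{64A}\mu.$$
3. *In general, with $\rho_t=\rho/T$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x^{(t)})\|^2\le\frac{8L\mathcal L_0}T+B^2+4AT.$$

### 5.3 Privacy-utility Trade-off

Theorems 1 to 3 give the upper bound in (2).

**Corollary 4.** *Let Assumptions 1 and 2 hold, and let $T\ge8\kappa$. For every connected graph, threat model and $\rho>0$, Algorithm 1 can be instantiated to satisfy $\rho$-SecRDP with expected error at most*

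$$
2e^{-T/(8\kappa)}\mathcal L_0+\frac{C^2\,\Psi(d/\rho)}{\mu n^2}\times
\begin{cases}128&\text{if }\mathcal L\text{ is }\mu\text{-strongly convex},\\ 256\kappa&\text{if }\mathcal L\text{ is }\mu\text{-PL}.\end{cases}
$$

*Under collusion at level $q$, independent Gaussian noise achieves the same bounds with the second term multiplied by $q+1$. If $\varepsilon\le\log(1/\delta)$, the choice $\rho=\varepsilon^2/(8\log(1/\delta))$ gives $(\varepsilon,\delta)$-SecLDP.*

The first term vanishes uniformly over datasets, since $\mathcal L_0\le(\|\nabla r(x^{(0)})\|+C)^2/(2\mu)$.

**Tightness.** For strongly convex losses, the second term is optimal on each individual graph.

**Theorem 5.** *Fix a connected graph, a threat model, $C,\mu>0$ and $0<\rho\le d/12$. There are $r$ and $\ell$ satisfying Assumptions 1 and 2 with $L=\mu$, for which $\mathcal L$ is $\mu$-strongly convex and the output $\hat x$ of every $\rho$-SecRDP algorithm satisfies*

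$$
\max_{\mathcal D_1,\dots,\mathcal D_n}\ \big(\mathbb E\mathcal L(\hat x)-\mathcal L_\star\big)\ \ge\ \frac{C^2\,\Psi(d/\rho)}{444\,\mu n^2}.
$$

*The same bound holds for $(\varepsilon,\delta)$-SecLDP algorithms with $\rho=\varepsilon^2$, provided also that $\varepsilon\le1$ and $\delta\le\varepsilon^2/(16d)$.*

This proves (2). Under $(\varepsilon,\delta)$-SecLDP, the two bounds differ by a factor $O(\log(1/\delta))$. For general PL losses, they differ by the factor $\kappa$ that also appears in (1).

**Communication.** Once the noise is generated, the error above is reached in $O(\kappa\,\mathrm{diam}(\mathcal G))$ rounds, up to a logarithmic factor. On a ring with $q\le1$, independent noise suffices, and the total is $\widetilde O(\kappa n)$ rounds. There, the consensus rate and the algebraic connectivity are both of order $n^{-2}$, so the finite-time bound of Allouah et al. (2024) reaches its leading term only after order $\kappa n^6$ rounds. This gain comes with a different kind of iteration: LOCOR uses full local gradients and exact sums, whereas DECOR uses one sample and one gossip step.

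## 6 Evaluation on Network Topologies

We now evaluate the graph parameter. Let $\nu(\mathcal F)$ be the largest number of pairwise disjoint sets in $\mathcal F$. Under collusion at level $q$, we write $\vartheta_q,\nu_q,\tau_q^*$ for the values at $\mathcal F([n])$.

**Proposition 6.**

1. *For every threat model, with $\vartheta=\vartheta([n])$, we have $\min\{\vartheta^2/4,\ \lambda\vartheta/2\}\le\Psi(\lambda)\le\lambda\vartheta$.*
2. *Every family satisfies $\nu\le\vartheta\le\tau^*$. Under collusion at level $q$, every $\mathcal F(U)$ also satisfies $\tau^*\le(q+1)\nu$.*
3. *If $\mathcal G$ is $(q+1)$-connected, then $\lfloor n/(n-q)\rfloor\le\vartheta_q\le\tau_q^*\le n/(n-q)$.*
4. *If $\mathcal G$ has a cut vertex, then $\vartheta_1$ is its number of end blocks, that is, blocks containing exactly one cut vertex.*
5. *On the $k\times k$ grid with $k\ge2$, we have $\vartheta_3=4k-4$.*

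By part 1, for fixed $d$ and $\rho\le d/12$, a sequence of networks admits the central rate $O(1/n^2)$ **if and only if** $\vartheta([n])$ stays bounded. By part 3, Corollary 4 contains the bound (1).

Part 4 settles the role of 2-connectivity. On a tree with at least three vertices, $\vartheta_1$ is the number of leaves. A path therefore achieves the central rate, although every interior user disconnects it. Allouah et al. (2024) observe that a leaf is exposed to its only neighbor when all users add the same small noise. The remedy is to let the leaves add all the non-canceling noise.

In these examples, covering and packing essentially agree. In general, neither determines the rate.

**Proposition 7.** *For every graph $H$ with $k$ vertices and at least one edge, there are a connected graph on $n\le3k^3$ users and a level $q$ such that*

$$
\vartheta(H)\le\vartheta_q\le\vartheta(H)+1,\qquad\nu_q\le\alpha(H)+1,\qquad\tau_q^*\ge k/2,
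$$

*where $\vartheta(H)$ and $\alpha(H)$ are the Lovász and independence numbers of $H$. Moreover:*

1. *For all large $k$, some $H$ gives $\vartheta_q\ge\sqrt k$ and $\nu_q=O(\log k)$.*
2. *Let $H$ be complete, and let user $i$ hold $X_i\in\{\pm1\}$. Then $\sum_iX_i$ can be released under $\rho$-SecRDP with centered noise of variance at most $12/\rho$. If a $\rho$-SecRDP algorithm instead outputs $\sum_iX_i+\sum_jZ_j(R_j)+\sum_eZ_e(K_e)$ with square-integrable terms, its noise has variance at least $2k/(e^{2\rho}-1)$.*

For fixed $\rho$, the gap in part 2 is $\Omega(n^{1/3})$. It applies to every linear combination of local and pairwise Gaussian noises, however the coefficients are optimized.

## 7 Conclusion

The optimal error of decentralized learning with shared secrets is determined by the Lovász number of the cells that coalitions can create. This removes the connectivity hypothesis of the earlier trade-off and gives a matching lower bound for strongly convex losses on every connected graph. Three questions remain open: whether cost $O(\vartheta)$ can be achieved efficiently for large coalitions, what the exact dependence on $\delta$ is, and whether the same parameter governs pure DP.

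# APPENDIX

Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3. Appendix C proves Corollary 4 and Theorem 5. Appendix D proves Propositions 6 and 7.

## A Privacy Analysis

We use three standard properties of $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$ (Mironov, 2017). It does not increase under post-processing. It is additive over independent coordinates. Uniform bounds on it add under adaptive composition. We also need an elementary extension of the Gaussian shift bound.

**Lemma 8.** *If $Z$ has density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''\le1$, then $\mathrm D_\alpha(Z\|Z+s)\le\alpha s^2/2$ for all $s\in\mathbb R$ and $\alpha>1$.*

*Proof.* The function $V(z)-z^2/2$ is concave, and $z=\frac{\alpha-1}\alpha(z-s)+\frac1\alpha(z+(\alpha-1)s)$. Hence

$$
(\alpha-1)V(z-s)+V(z+(\alpha-1)s)\le\alpha V(z)+\alpha(\alpha-1)s^2/2.
$$

It follows that

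$$
\int e^{-\alpha V(z)+(\alpha-1)V(z-s)}dz\le e^{\alpha(\alpha-1)s^2/2}\int e^{-V(z+(\alpha-1)s)}dz=e^{\alpha(\alpha-1)s^2/2}.\qquad\square
$$

### A.1 Proof of Theorem 1

Fix $(i,I)\in\mathcal T$. If $i\notin U$, the dataset $\mathcal D_i$ is never used. Otherwise $S=S(i,I)$ belongs to $\mathcal F(U)$. Choose a spanning tree of $\mathcal G[S]$ rooted at $i$, and apply Definition 3 to $S$ in each of the $dT$ runs of the generator.

Let $Y$ collect the variables $W$ of all runs and the masks of all edges outside this tree. The law of $Y$ does not depend on the data. Since $I\cap S=\emptyset$, the view of $I$ is a function of $Y$ and $y^{(0)},\dots,y^{(T-1)}$.

Condition on $Y$. The randomness left in iteration $t$ consists of the tree masks and a vector $Z^{(t)}\in\mathbb R^d$, which contributes $\sigma_tp_jZ^{(t)}$ to $y_j^{(t)}$. All these coordinates are independent, within and across iterations, and each satisfies the hypothesis of Lemma 8.

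Fix also the earlier values of $y$. They determine $x^{(t)}$, so replacing $\mathcal D_i$ changes only $g_i^{(t)}$, by a vector $\Delta$ with $\|\Delta\|\le2C$. For a tree edge $e=(j,k)$ directed away from $i$, let $p_e\in[0,1]$ be the $p$-mass of the subtree rooted at $k$. With $\mathbf e_j$ the standard basis of $\mathbb R^n$,

$$
p+\sum_{e=(j,k)}p_e(\mathbf e_j-\mathbf e_k)=\mathbf e_i.
$$

Thus adding $\Delta$ to $g_i^{(t)}$ has the same effect on $y^{(t)}$ as adding $\Delta/\sigma_t$ to $Z^{(t)}$ and $p_e\Delta/(\sigma_t\sqrt n)$ to each tree mask $\mathbf v_{jk}^{(t)}$. By Lemma 8, the divergence of iteration $t$ is at most

$$
\frac{\alpha\|\Delta\|^2}{2\sigma_t^2}\Big(1+\frac1n\sum_ep_e^2\Big)\le\frac{4\alpha C^2}{\sigma_t^2}=\alpha\rho_t.
$$

Composition gives $\alpha\rho$ conditionally on $Y$. Averaging $e^{(\alpha-1)\mathrm D_\alpha}$ over $Y$ gives the same bound for $(Y,y)$, hence for the view. The coalition's secrets are functions of $Y$, so this average can also be taken conditionally on them. $\square$

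### A.2 Proof of Theorem 2

**Part 1.** Given $S$, put $s(S)=\sum_{j\in S}s_j$ and

$$
Z=\sum_{j\in S}\zeta_j,\qquad p_j=\frac{s_j\mathbf 1_{j\in S}}{s(S)},\qquad W=\zeta-Zp.
$$

Then $W$ and $Z$ are jointly Gaussian and uncorrelated, hence independent. The vector $W$ contains $\zeta_j$ for every $j\notin S$. Finally, $V''=1/s(S)\le1$.

**Part 2.** If $\mathcal F$ is empty, take $\zeta=0$. Otherwise let $N=|\mathcal F|$ and $\vartheta=\vartheta(\mathcal F)$. Let $\mathcal P$ be the set of unordered pairs of distinct intersecting cells.

*Step 1: a precision matrix.* Take an optimal solution of (3), and shrink each $u_S$ so that $\langle c,u_S\rangle=1$. Let $\Gamma$ be the Gram matrix of the $u_S$. By Cauchy-Schwarz, every $a\in\mathbb R^{\mathcal F}$ satisfies

$$
(\mathbf 1^\top a)^2=\Big\langle c,\sum_Sa_Su_S\Big\rangle^2\le\vartheta\,a^\top\Gamma a.
$$

Raise the diagonal of $\Gamma$ to $1$ to obtain $\Gamma'\succeq\Gamma$. Choose $\lambda\in(0,1)$ with $\vartheta/(1-\lambda)<v$, and put $\Lambda=(1-\lambda)\Gamma'+\lambda I_N$. Then $\Lambda\succeq\lambda I_N$ has unit diagonal and entries in $[-1,1]$, and $\Lambda_{SS'}=0$ for disjoint cells. Taking $a=\Lambda^{-1}\mathbf 1$ gives $\mathbf 1^\top a=a^\top\Lambda a\ge(1-\lambda)(\mathbf 1^\top a)^2/\vartheta$. Therefore

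$$
\mathbf 1^\top\Lambda^{-1}\mathbf 1\le\vartheta/(1-\lambda)<v. \tag{4}
$$

*Step 2: tempered interactions.* For $0<\gamma\le\lambda/N^2$, define

$$
\psi(a,b)=\frac{ab}{(1+a^2+b^2)^\gamma},\qquad V_\gamma(z)=\frac{\|z\|^2}2+\sum_{\{S,S'\}\in\mathcal P}\Lambda_{SS'}\,\psi(z_S,z_{S'}).
$$

Write $u=1+a^2+b^2$, so that $|ab|\le u/2$ and $a^2\le u$. We have

$$
\partial_a^2\psi=-6\gamma ab\,u^{-\gamma-1}+4\gamma(\gamma+1)a^3b\,u^{-\gamma-2}.
$$

Hence $|\partial_a^2\psi|\le3\gamma+2\gamma(\gamma+1)\le7\gamma$, and

$$
\partial_{z_S}^2V_\gamma\le1+7\gamma N\qquad\text{for every }S. \tag{5}
$$

Next we bound $V_\gamma$ from below. Put $\chi=(1+\|z\|^2)^{-\gamma}\in(0,1]$. For $(a,b)=(z_S,z_{S'})$ we have $1\le u\le1+\|z\|^2$, so

$$
0\le u^{-\gamma}-\chi\le1-\Big(\frac u{1+\|z\|^2}\Big)^\gamma\le\gamma\log\frac{1+\|z\|^2}u\le\frac{\gamma\|z\|^2}u.
$$

Thus $|\psi(a,b)-\chi ab|\le\gamma\|z\|^2/2$. Summing over at most $N^2/2$ pairs gives

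$$
V_\gamma(z)\ge\frac12z^\top\big(\chi\Lambda+(1-\chi)I_N\big)z-\frac{\gamma N^2}4\|z\|^2\ge\frac\lambda4\|z\|^2.
$$

Let $P_\gamma$ be the law with density proportional to $e^{-V_\gamma}$. It is centered because $V_\gamma$ is even. As $\gamma\to0$, we have $V_\gamma(z)\to z^\top\Lambda z/2$ pointwise. By dominated convergence, $\mathbb E_{P_\gamma}(\mathbf 1^\top z)^2\to\mathbf 1^\top\Lambda^{-1}\mathbf 1$. By (4), we can fix $\gamma$ such that

$$
(1+7\gamma N)\,\mathbb E_{P_\gamma}(\mathbf 1^\top z)^2\le v. \tag{6}
$$

*Step 3: sampling on the graph.* For $\{S,S'\}\in\mathcal P$, let

$$
h_{SS'}(a,b)=\Lambda_{SS'}\psi(a,b)+\frac{a^2+b^2}{2N}.
$$

This function is bounded below, because $|\psi|\le u^{1-\gamma}/2$. Let $n_S\le N-1$ be the number of other cells that meet $S$. Fix a rooted spanning tree of each $\mathcal G[S]$. One *trial* uses fresh randomness and proceeds as follows.

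1. The root of each cell $S$ draws $z_S\sim\mathcal N(0,(1-n_S/N)^{-1})$.
2. The value $z_S$ is encoded injectively in $[0,1)$ and sent down the tree of $S$. On each edge it is encrypted by adding, modulo $1$, a fresh uniform pad from that edge's secret.
3. For each $\{S,S'\}\in\mathcal P$, a fixed user in $S\cap S'$ accepts with probability $\exp(\inf h_{SS'}-h_{SS'}(z_S,z_{S'}))$, using a fresh private coin. All decisions are announced to everyone.

The users repeat trials until every test in one trial accepts. A trial succeeds with positive probability, so the expected number of trials is finite. Since

$$
\sum_S\Big(1-\frac{n_S}N\Big)\frac{z_S^2}2+\sum_{\{S,S'\}\in\mathcal P}h_{SS'}(z_S,z_{S'})=V_\gamma(z),
$$

the accepted vector has law $P_\gamma$. User $j$ outputs

$$
\zeta_j=\sqrt{1+7\gamma N}\sum_{S\text{ rooted at }j}z_S.
$$

The sum of the outputs is centered, and the cost is at most $v$ by (6).

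*Step 4: the conditions of Definition 3.* Fix $S$. Let $Z=\sqrt{1+7\gamma N}\,z_S$, and let $p$ be the point mass at the root of $S$. Let $W$ consist of:

- the index of the first successful trial, and all randomness reserved for the other trials;
- the ciphertexts of $z_S$ in that trial;
- all randomness of that trial except $z_S$, the pads that encrypt $z_S$, and the coins of the tests involving $S$.

Everything omitted is internal to $S$. All decisions in the successful trial are acceptances, so $W$ determines the transcript. It also determines $\zeta-Zp$. This is condition 1.

Within a trial, the ciphertexts of $z_S$ are uniform, and independent of $z$, of the test coins and of the other pads. The other trials are independent of this one. The tests that do not involve $S$ are determined by variables in $W$. Integrating out the omitted test coins, the density of $z_S$ given $W$ is therefore proportional to

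$$
\exp\Big(-\Big(1-\frac{n_S}N\Big)\frac{z_S^2}2-\sum_{S':\{S,S'\}\in\mathcal P}h_{SS'}(z_S,z_{S'})\Big).
$$

As a function of $z_S$, this is proportional to $e^{-V_\gamma(z)}$. By (5), the rescaled variable $Z$ satisfies condition 2. $\square$

## B Convergence Analysis

### B.1 Notation

By Assumption 2, clipping has no effect. The masks cancel, so

$$
x^{(t+1)}=x^{(t)}-\eta\big(\nabla\mathcal L(x^{(t)})+b_t+\epsilon_t\big),
$$

where $b_t=-\frac1n\sum_{j\notin U}\nabla\mathcal L_j(x^{(t)})$ and $\epsilon_t=\frac{\sigma_t}n\sum_j\zeta_j^{(t)}$. We have $\|b_t\|\le B$. The noise $\epsilon_t$ is centered and independent of $x^{(t)}$, with $N_t:=\mathbb E\|\epsilon_t\|^2=4A\rho/\rho_t$. Write $F_t=\mathbb E\mathcal L(x^{(t)})-\mathcal L_\star$.

For the geometric budgets, the bound $1/(1-\sqrt\omega)\le2/(1-\omega)=16\kappa$ gives

$$
\sum_{t<T}\omega^{T-1-t}N_t=4A\Big(\sum_{t<T}\omega^{t/2}\Big)^2\le1024\kappa^2A. \tag{7}
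$$

### B.2 Proof of Theorem 3

**PL and non-convex cases.** Since $\eta\le1/L$, smoothness gives, for all $x$ and $g$,

$$
\mathcal L(x-\eta g)\le\mathcal L(x)-\frac\eta2\|\nabla\mathcal L(x)\|^2+\frac\eta2\|g-\nabla\mathcal L(x)\|^2.
$$

Therefore

$$
F_{t+1}\le F_t-\frac\eta2\mathbb E\|\nabla\mathcal L(x^{(t)})\|^2+\frac\eta2(B^2+N_t).
$$

With $\rho_t=\rho/T$ we have $N_t=4AT$, and summing over $t$ proves part 3.

Under the PL condition, we get $F_{t+1}\le(1-\eta\mu)F_t+\frac\eta2(B^2+N_t)$. We unroll this recursion, using $1-\eta\mu\le\omega$ and (7):

$$
F_T\le\omega^T\mathcal L_0+\frac{B^2}{2\mu}+\frac{1024\kappa^2A}{8L}.
$$

This is part 1.

**Strongly convex case.** Let $x_\star$ be the minimizer and $Q_t=\mathbb E\|x^{(t)}-x_\star\|^2$. For every $x$ and every $b$ with $\|b\|\le B$,

$$
\begin{aligned}
\langle\nabla\mathcal L(x),x-x_\star\rangle&\ge\mathcal L(x)-\mathcal L_\star+\tfrac\mu2\|x-x_\star\|^2,\\
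-2\langle b,x-x_\star\rangle&\le\tfrac\mu2\|x-x_\star\|^2+2B^2/\mu,\\
\|\nabla\mathcal L(x)+b\|^2&\le4L(\mathcal L(x)-\mathcal L_\star)+2B^2.
\end{aligned}
$$

Expanding $Q_{t+1}$, and using $4\eta L=1$ and $2\eta\le1/\mu$, we obtain

$$
Q_{t+1}\le\omega Q_t-\eta F_t+3\eta B^2/\mu+\eta^2N_t.
$$

Let $\Omega=\sum_{t<T}\omega^t=8\kappa(1-\omega^T)$. Since $T\ge8\kappa$, we have $\Omega\ge4\kappa$. Multiply the recursion by $\omega^{T-1-t}/(\eta\Omega)$ and sum over $t$. By convexity and (7),

$$
\mathbb E\mathcal L(\hat x)-\mathcal L_\star\le\frac{\omega^TQ_0}{\eta\Omega}+\frac{3B^2}\mu+\frac{1024\eta\kappa^2A}\Omega\le\omega^T\mu Q_0+\frac{3B^2}\mu+\frac{64A}\mu.
$$

Finally, $\mu Q_0\le2\mathcal L_0$. $\square$

## C Privacy-utility Trade-off

### C.1 Proof of Corollary 4

Choose $U$ attaining $\Psi(d/\rho)$. Theorem 2 provides a generator of cost at most $2\vartheta(U)$, with $\zeta=0$ if $\mathcal F(U)$ is empty. Theorems 1 and 3 then give the stated bounds. At collusion level $q$, part 1 of Theorem 2 and part 2 of Proposition 6 give independent noise of cost at most $(q+1)\vartheta(U)$.

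Concentrated DP with budget $\rho$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). For the stated $\rho$, the first parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. $\square$

### C.2 Proof Overview for Theorem 5

**The instance.** Data points lie in $\{\pm1\}^d$, and

$$
r(x)=\frac\mu2\|x\|^2,\qquad\ell(x,\xi)=-\frac C{\sqrt d}\langle x,\xi\rangle.
$$

User $i$ holds $m$ copies of a point $X_i$. Given an algorithm with output $\hat x$, put

$$
M=\frac{\mu n\sqrt d}C\,\hat x,\qquad\Xi=M-\sum_iX_i,\qquad\mathrm{err}^2=\frac1d\max_X\mathbb E\big[\|\Xi\|^2\mid X\big].
$$

The worst-case excess loss on these inputs is $C^2\mathrm{err}^2/(2\mu n^2)$. It suffices to prove $\Psi(d/\rho)\le222\,\mathrm{err}^2$, and we may assume $\mathrm{err}<\infty$.

**A family of priors.** Fix $a\in[0,1]^n$. Draw $\beta\in[-\frac12,\frac12]^d$ with density $\varphi(\beta)=\prod_k2\cos^2(\pi\beta_k)$, the usual prior in the van Trees inequality. Given $\beta$, draw the signs $X_{ik}$ independently with means $a_i\beta_k$. Define

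$$
s_{ik}=\frac{X_{ik}-a_i\beta_k}{1-a_i^2\beta_k^2},\qquad w_i(a)=\frac1d\,\mathbb E\langle M,s_i\rangle.
$$

Then $\mathbb E[s_{ik}\mid\beta]=0$ and $\mathbb E[X_{jk}s_{ik}\mid\beta]=\mathbf 1_{i=j}$. The number $w_i(a)$ measures the weight that the output gives to user $i$.

For $(i,I)\in\mathcal T$ and $S=S(i,I)$, let $K_{\partial S}$ be the secrets on the edges leaving $S$. These edges end in $I$, so $K_{\partial S}$ is part of the view of $I$. Define

$$
\mathcal H_{i,S}=\sigma(\beta,X_{-i},K_{\partial S},\Pi),\qquad h_{i,S}=\mathbb E[X_i-a_i\beta\mid\mathcal H_{i,S}],\qquad f_{i,S}=\mathbb E[s_i\mid\mathcal H_{i,S}].
$$

Each coordinate of $f_{i,S}$ equals that of $h_{i,S}$ times a factor in $[1,4/3]$.

The proof uses three lemmas, valid for every $a$ and proved in Section C.4. They express accuracy, privacy and the structure of the network, respectively.

**Lemma 9.** $\sum_ia_i(1-w_i(a))\le2\pi\,\mathrm{err}$.

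**Lemma 10.** *Under either privacy hypothesis of Theorem 5, $\mathbb E\|h_{i,S}\|^2\le2\rho$.*

**Lemma 11.** *If the cells $S=S(i,I)$ and $S'=S(i',I')$ are disjoint, then $\mathbb E\langle f_{i,S},f_{i',S'}\rangle=0$.*

### C.3 Main Proof

We first choose the prior. The map $w$ is continuous, because it is an integral over $\beta$ of a finite sum of functions jointly continuous in $(a,\beta)$. By Brouwer's theorem, the map sending $a$ to the projection of $a+\frac12\mathbf 1-w(a)$ on $[0,1]^n$ has a fixed point.

Fix this $a$. Then $w_i<\frac12$ implies $a_i=1$, and $w_i>\frac12$ implies $a_i=0$. Let $U=\{i:w_i\ge\frac12\}$. Every term in Lemma 9 is nonnegative, and those with $i\notin U$ exceed $\frac12$. Hence

$$
n-|U|\le4\pi\,\mathrm{err}. \tag{8}
$$

For each $S\in\mathcal F(U)$, choose $(i,I)\in\mathcal T$ with $i\in U$ and $S=S(i,I)$. Write $f_S=f_{i,S}$ and $h_S=h_{i,S}$. The variables $M$, $\beta$ and $X_j$ for $j\ne i$ are $\mathcal H_{i,S}$-measurable. Therefore

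$$
\mathbb E\langle M,f_S\rangle=dw_i,\qquad\mathbb E\langle X_j,f_S\rangle=0\ \ (j\ne i),\qquad\mathbb E\langle\beta,f_S\rangle=0.
$$

The last identity and Lemma 10 give $\mathbb E\langle X_i,f_S\rangle=\mathbb E\langle h_S,f_S\rangle\le8\rho/3$. Using $\rho\le d/12$, we conclude that

$$
\mathbb E\langle\Xi,f_S\rangle\ge\frac d2-\frac{8\rho}3\ge\frac d4,\qquad\mathbb E\|f_S\|^2\le\frac{16}9\cdot2\rho\le4\rho.
$$

In the Hilbert space of square-integrable random vectors, set

$$
u_S=\frac{f_S}{2\sqrt\rho},\qquad c=\frac{8\sqrt\rho}d\,\Xi.
$$

By the two bounds above and Lemma 11, these vectors satisfy (3). Hence $\vartheta(U)\le64\rho\,\mathrm{err}^2/d$. Together with (8), this gives

$$
\Psi(d/\rho)\le(16\pi^2+64)\,\mathrm{err}^2\le222\,\mathrm{err}^2.\qquad\square
$$

### C.4 Proof of Lemmas

**Proof of Lemma 9.** Let $b(\beta)=\mathbb E[\Xi\mid\beta]$, which is a polynomial in $\beta$. The derivative in $\beta_k$ of the log-likelihood of $X$ is $\sum_ia_is_{ik}$. Thus

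$$
\mathbb E\,\mathrm{div}\,b(\beta)=\sum_ia_i\,\mathbb E\langle\Xi,s_i\rangle=d\sum_ia_i(w_i-1).
$$

The density $\varphi$ vanishes on the boundary of the cube, and $\mathbb E\|\nabla\log\varphi\|^2=4\pi^2d$. Also $\mathbb E\|b\|^2\le d\,\mathrm{err}^2$. Integration by parts and Cauchy-Schwarz give

$$
-\mathbb E\,\mathrm{div}\,b=\mathbb E\langle b,\nabla\log\varphi\rangle\le2\pi d\,\mathrm{err}.\qquad\square
$$

**Proof of Lemma 10.** Write $h=h_{i,S}$ and $J=(K_{\partial S},\Pi)$.

*SecRDP.* Condition on $(\beta,X_{-i})$. Letting $\alpha\downarrow1$ shows that the laws of $J$ for any two values of $X_i$ are within Kullback-Leibler divergence $\rho$. By convexity, the mutual information satisfies $\mathrm I(X_i;J)\le\rho$. The coordinates of $X_i$ are independent, so $\sum_k\mathrm I(X_{ik};J)\le\rho$. Now $|h_k|$ is twice the total variation distance between the posterior and prior laws of $X_{ik}$. Pinsker's inequality gives $\mathbb Eh_k^2\le2\,\mathrm I(X_{ik};J)$. It remains to sum over $k$ and remove the conditioning.

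*SecLDP.* Let $X_i'$ be a fresh copy of $X_i$ given $\beta$, and put

$$
g=\langle X_i-a_i\beta,h\rangle,\qquad g'=\langle X_i'-a_i\beta,h\rangle,\qquad H^2=\mathbb E\|h\|^2.
$$

Then $\mathbb Eg=H^2$, $\mathbb Eg'=0$ and $\mathbb Eg'^2\le H^2$. In particular, the positive and negative parts of $g'$ satisfy $\mathbb Eg'_+=\mathbb Eg'_-\le H/2$. Both $|g|$ and $|g'|$ are at most $9d/4$.

Given $(\beta,X_{-i})$, the pair $(X_i',J)$ has the law of $(X_i,J')$, where $J'$ is produced from the input $X_i'$. By privacy, the laws of $g$ and $g'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Integrating their tails gives

$$
\mathbb Eg_+\le e^\varepsilon\mathbb Eg'_++\tfrac94\delta d,\qquad\mathbb Eg_-\ge e^{-\varepsilon}\mathbb Eg'_--\tfrac94\delta d.
$$

Hence $H^2\le H\sinh\varepsilon+\frac92\delta d$, and so $H^2\le\sinh^2\varepsilon+9\delta d$. For $\varepsilon\le1$ we have $\sinh^2\varepsilon\le1.4\,\varepsilon^2$. With $\delta\le\varepsilon^2/(16d)$, this gives $H^2\le2\varepsilon^2$. $\square$

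For Lemma 11 we need the following standard property of transcripts.

**Lemma 12.** *Let $A$ and $A'$ be conditionally independent given $Y$. Suppose that each message is a function of $Y$, the earlier messages, and a prescribed one of $A$ and $A'$. Then $A$ and $A'$ are conditionally independent given $(Y,\Pi)$.*

*Proof.* By symmetry, suppose the first message $\Pi_1$ is a function of $(A,Y)$. For bounded $\phi$, we have $\mathbb E[\phi(A')\mid Y,\Pi_1,A]=\mathbb E[\phi(A')\mid Y]$. So conditional independence holds given $(Y,\Pi_1)$. Induction covers every finite prefix of $\Pi$, and martingale convergence covers the whole transcript. $\square$

**Proof of Lemma 11.** Let $A$ consist of $X_i$ and the randomness internal to $S$. Define $A'$ likewise from $i'$ and $S'$. Let $Y$ consist of $\beta$ and all remaining inputs, coins and secrets.

Put $Y_0=(\beta,X_{-i},K_{\partial S})$. Let $O$ consist of the coins outside $S$ and the secrets of edges with no endpoint in $S$. Apart from earlier messages, users in $S$ use only $(A,Y_0)$, and the other users use only $(O,Y_0)$. By Lemma 12,

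$$
A\text{ and }O\text{ are conditionally independent given }(Y_0,\Pi). \tag{9}
$$

The pairs $(Y_0,O)$ and $(Y,A')$ contain the same variables, so $f_{i,S}=\mathbb E[s_i\mid Y,A',\Pi]$.

Since $S\cap S'=\emptyset$, no user has access to both $A$ and $A'$. By Lemma 12 again, they are conditionally independent given $(Y,\Pi)$. Thus $f_{i,S}=\mathbb E[s_i\mid Y,\Pi]$, and by symmetry $f_{i',S'}=\mathbb E[s_{i'}\mid Y,\Pi]$. The same conditional independence gives

$$
\mathbb E\langle f_{i,S},f_{i',S'}\rangle=\mathbb E\langle s_i,s_{i'}\rangle=0.\qquad\square
$$

## D Network Topologies

Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. At collusion level $q$, the cells in $\mathcal F([n])$ are exactly the nonempty connected sets with $|\partial S|\le q$.

### D.1 Proof of Proposition 6

**Part 1.** The upper bound follows by taking $U=[n]$. For the lower bound, start from a solution of (3) for $\mathcal F(U)$. For each $i\notin U$, add a new orthogonal unit vector to $c$, and assign that vector to the cells $S(i,I)$ that have none yet. These cells all contain $i$, so (3) still holds. Thus $\vartheta\le\vartheta(U)+n-|U|$, and either $\vartheta(U)\ge\vartheta/2$ or $n-|U|\ge\vartheta/2$.

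**Part 2.** Bessel's inequality gives $\nu\le\vartheta$. Given a fractional cover $s$, take $c=(\sqrt{s_j})_j$, and let $u_S$ be its restriction to $S$, normalized to unit length. This solves (3), so $\vartheta\le\tau^*$.

For the last claim, take a maximal collection $S_1,\dots,S_k$ of pairwise disjoint inclusion-minimal members of $\mathcal F(U)$. Mark one vertex of each $S_j$ and all of $\partial S_j$. At most $(q+1)\nu$ vertices are marked. Any minimal member $S$ meets some $S_j$. If $S\subseteq S_j$, then $S=S_j$. Otherwise $S$ meets $\partial S_j$, because $S$ is connected. Hence every member of $\mathcal F(U)$ contains a marked vertex.

**Part 3.** The cells are all sets of size at least $n-q$. There are $\lfloor n/(n-q)\rfloor$ disjoint ones, and the constant weight $1/(n-q)$ is a fractional cover.

**Part 4.** Let $b\ge2$ be the number of end blocks. Removing its cut vertex from each end block gives $b$ disjoint cells. Mark one vertex in each. A cell of the form $[n]$ or $[n]\setminus\{j\}$ contains a marked vertex, since $b\ge2$. Any other cell is a component of $\mathcal G-j$ for a cut vertex $j$. It corresponds to a branch of the block-cut tree at $j$, which contains a leaf of that tree, so the cell contains a marked vertex. Thus $\nu_1\ge b\ge\tau_1^*$.

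**Part 5.** Each of the $4k-4$ border vertices has degree at most $3$, and so is a cell by itself. A nonempty set that avoids the border has at least four outside neighbors, one beyond an extreme vertex in each direction. Thus the border meets every cell, and $\nu_3\ge4k-4\ge\tau_3^*$. $\square$

### D.2 Proof of Proposition 7

**Construction.** Let $H$ have vertex set $[k]$. For each edge $e$ of $H$, create new sets $A_e$ and $B_e$ of $2k$ users each. Make $P=[k]\cup\bigcup_eA_e$ a clique, and set $q=|P|-1$. Let $Q$ be a clique of size $2q+1$, disjoint from $P$, that contains all the $B_e$. Join every user of $B_e$ to every user of $A_e\cup e$. The graph is connected, and $n\le3|P|\le3k^3$.

**The cells.** If a cell $S$ meets $Q$, then $Q\setminus S\subseteq\partial S$, so $S$ contains a majority of $Q$. Any two such cells intersect.

For a nonempty $S\subseteq P$, let $E(S)$ be the set of edges $e$ of $H$ such that $S$ meets $A_e\cup e$. Then $|\partial S|=|P|-|S|+2k|E(S)|$. So $S$ is a cell if and only if

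$$
\sum_{e\in E(S)}|A_e\setminus S|\le|S\cap[k]|-1. \tag{10}
$$

Such a cell contains some $j\in[k]$, which we choose as its label. It also contains a majority of $A_e$ for every $e\ni j$. Hence disjoint cells in $P$ have distinct, non-adjacent labels, and $\nu_q\le\alpha(H)+1$.

Take an optimal vector system for $H$, and give each cell in $P$ the vector of its label. Give all cells meeting $Q$ one new orthogonal unit vector, and add it to $c$. This shows $\vartheta_q\le\vartheta(H)+1$.

By (10), each set $S_j=\{j\}\cup\bigcup_{e\ni j}A_e$ is a cell. The intersection graph of these sets is $H$, so $\vartheta_q\ge\vartheta(H)$. Every user lies in at most two of them, so $\tau_q^*\ge k/2$.

**Part 1.** For large $k$, there is a graph $H$ such that both $H$ and its complement $\overline H$ have independence number $O(\log k)$ (Erdős, 1947). Since $\vartheta(H)\vartheta(\overline H)\ge k$ (Lovász, 1979), one of the two has Lovász number at least $\sqrt k$.

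**Part 2.** Here $\vartheta_q\le2$, so there is a generator of cost at most $3$. Run lines 2 to 4 of Algorithm 1 once, with $g_i=X_i$, $C=1$ and $\rho_0=\rho$. The proof of Theorem 1 gives $\rho$-SecRDP, and the noise variance is at most $12/\rho$.

Now consider an algorithm with additive noise of the stated form. Fix $j\in[k]$ and $S=S_j$, and let $Z_S$ be the sum of the noise terms internal to $S$. Fix all inputs except $X_j$, and let $X_j$ be uniform. As in (9), the outside randomness $O$ is conditionally independent of $X_j$ given $(K_{\partial S},\Pi)$. So $(O,K_{\partial S},\Pi)$ is a post-processing of the view of the coalition $\partial S$.

This triple determines $X_j+Z_S$. The laws of $1+Z_S$ and $-1+Z_S$ therefore satisfy $\mathrm D_2\le2\rho$, that is, $\chi^2\le e^{2\rho}-1$. Their means differ by $2$, so Cauchy-Schwarz gives

$$
4\le(e^{2\rho}-1)\,\mathrm{Var}(Z_{S_j}).
$$

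The noise terms are independent, and each is internal to at most two of the sets $S_j$. Summing over $j$ shows that the total variance is at least $2k/(e^{2\rho}-1)$. $\square$
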